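# Limits of Infinitesimal Tests for the Nonincrease of Lower Semicontinuous Functions Under Generic State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maghenem, Melis, and Sanfelice characterized the lower semicontinuous functions that are nonincreasing along a constrained differential inclusion, under two assumptions on the boundary of the constraint set. We ask whether these assumptions can be dropped when the constraint is smooth and generic and higher-order tangency is allowed. A *test of order $k$* is a pointwise condition that sees the epigraph only up to errors $O(r^{k+1})$ at distance $r$.

For a $C^\infty$ vector field on $\mathbb R^n$, $n\ge2$, and a generic constraint, we give a necessary and sufficient test of order $n-1$. When $n=2$, their condition already is one. When $n\ge3$ and the field is not identically zero, every test of order $n-2$ fails on an open set of constraints.

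For set-valued dynamics, genericity need not help at all. We construct a fixed system $\dot x\in Ax+U$, in a large dimension, and a nonempty open set of smooth constraints, none of which admits a necessary and sufficient test of any order, even infinite. For each $\ell\ge1$, the same happens for a $C^\ell$ vector field on $\mathbb R^{2\ell+15}$.

## 1. Introduction

### 1.1 Background

For a Lipschitz differential inclusion without constraints, a proximal inequality decides whether a lower semicontinuous function $B$ is nonincreasing along all solutions [2]. Maghenem, Melis, and Sanfelice [1] extended this to systems
$$\dot x\in F(x),\qquad x\in C, \tag{1}$$
whose solutions may start on $\partial C$. Their equivalence uses two assumptions, (M1) and (M2), and they ask whether tighter ones would do. The second is restrictive: every velocity must be tangent to $C$ near any boundary point from which a nontrivial solution starts.

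Other characterizations also use extra structure. The invariance theorem in [3] restricts the way the candidate invariant set meets $\partial C$. Higher Lie derivatives decide invariance when the vector field is polynomial and both the constraint and the candidate set are semialgebraic [4, 5].

### 1.2 Motivation

The examples in [1] that justify (M1) and (M2) have degenerate constraint sets. One is a line, and the other contains a half-line tangent to two parabolic regions. One may therefore hope that putting $C$ in general position removes the difficulty, perhaps at the price of higher-order tangency conditions.

Singularity theory supports this hope. Generic contacts between a flow and a boundary have finite order [6, 7], and the limiting directions of generic planar control systems have been classified [8]. We show that the hope is justified for smooth vector fields and false for differential inclusions.

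### 1.3 Contributions

Throughout, $C=\{h\ge0\}$ with $h$ smooth, and $B$ ranges over all lower semicontinuous functions. Tests and their orders are defined in Section 3.

- When $F$ is a $C^\infty$ vector field and $h$ is generic, we give an exact test of order $n-1$, without (M1) or (M2). In the plane, the condition of [1] is generically exact. For $n\ge3$ and $F\not\equiv0$, the order cannot be lowered on an open set of constraints (Theorem 1).
- For one linear control system, there is an open set of constraints for each of which no test of any order is exact (Theorem 2). This is the main result.
- The same failure occurs for single-valued fields of any prescribed finite smoothness, in a dimension that grows linearly with the smoothness (Theorem 3).

The lower bounds allow the test complete knowledge of $(C,F)$, including its solutions. In Theorems 2 and 3 the constraint is perturbed while $F$ is fixed. We know of no earlier lower bound on the order of such tests.

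Three ideas are borrowed. Unfolding a degenerate contact by its Taylor coefficients is standard in singularity theory; see [7]. Algebraic differential equations have long been used to encode arithmetic; see [9]. The induction in Lemma 5 is modeled on Khintchine's construction of singular vectors [10].

**Notations and preliminaries.** We write $|x|_K$ for the distance from $x$ to $K$, and $T_K(x)$ for the contingent cone. The proximal normal cone $N^P_K(x)$ consists of the $\zeta$ such that $\langle\zeta,y-x\rangle\le O(|y-x|^2)$ for $y\in K$ near $x$. The proximal subdifferential $\partial_PB(x)$ consists of the $\zeta$ with $(\zeta,-1)\in N^P_{\operatorname{epi}B}(x,B(x))$. The Lie derivative along $f$ is $L_f$, and $\|a\|$ is the distance from $a\in\mathbb R$ to $\mathbb Z$. The space $C^\infty(\mathbb R^n)$ has the Whitney topology, and *generic* means belonging to a residual set.

## 2. Constrained Differential Inclusions

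In this paper $C$ is closed, and $F$ is locally Lipschitz with nonempty compact convex values. A *solution* to (1) is a locally absolutely continuous arc in $C$ that satisfies the inclusion almost everywhere. It is *trivial* if its domain is a single point. We write $\tilde C$ for the set of points from which a nontrivial solution starts. A set is *forward pre-invariant* if no solution starting in it leaves it.

For a lower semicontinuous $B:\mathbb R^n\to\mathbb R$, let $E_B:=\operatorname{epi}B\cap(C\times\mathbb R)$. The property of interest is:

$(\star)$ The map $t\mapsto B(\phi(t))$ is nonincreasing for every solution $\phi$ to (1).

For a closed set $K\subset C$, let $B_K$ equal $0$ on $K$ and $1$ elsewhere. This function is lower semicontinuous, and it satisfies $(\star)$ exactly when $K$ is forward pre-invariant.

## 3. Problem Statement and Existing Solutions

**Definition 1.** Two sets $E,E'$ containing $z$ *agree to order $k$ at $z$* if $|y|_{E'}=O(|y-z|^{k+1})$ as $y\to z$ in $E$, and the same holds with $E$ and $E'$ exchanged. They agree to order $\infty$ if they agree to every finite order.

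Two functions $B,B'$ agree to order $k$ at $x\in C$ if $B(x)=B'(x)$ and both pairs $(\operatorname{epi}B,\operatorname{epi}B')$ and $(E_B,E_{B'})$ agree to order $k$ at $(x,B(x))$.

**Definition 2.** A *test* for $(C,F)$ declares, for each lower semicontinuous $B$ and each $x\in C$, whether $B$ passes at $x$. It has *order* $k\in\{1,2,\dots,\infty\}$ if functions that agree to order $k$ at $x$ receive the same verdict at $x$. It is *exact* if $(\star)$ holds precisely for the functions that pass at every $x\in C$.

A test of order $k$ also has every higher order. Tests of order $\infty$ include those whose finite order varies from point to point.

**Problem 1.** Given $F$, find the least order of an exact test when $C=\{h\ge0\}$ and $h$ is generic.

The condition proposed in [1] is
$$\langle\zeta,v\rangle\le0\qquad\forall(\zeta,\alpha)\in N^P_{E_B}(x,B(x)),\quad\forall v\in F(x)\cap T_C(x),\quad\forall x\in\tilde C. \tag{2}$$
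By [1, Theorem 1], it is equivalent to $(\star)$ if the following hold at each $x_o\in\partial C\cap\tilde C$.

- (M1) Each vector of $F(x_o)\cap T_C(x_o)$ extends to a continuous selection of $F\cap T_C$ on $\partial C$ near $x_o$.
- (M2) $F(x)\subset T_C(x)$ for all $x\in\partial C$ near $x_o$.

Sets that agree to order $1$ have the same proximal normals and the same contingent cone. Hence (2) is a test of order $1$. So is every pointwise condition on $\partial_PB(x)$ or on the contingent cone to the epigraph.

## 4. Challenges Under Smooth Constraints

Condition (2) can fail to be sufficient for very regular data.

**Example 1.** In $\mathbb R^3$, let $F(x)=\{(x_2,x_3,1)\}$, $C=\{x_1\ge0\}$, and $K=\{(0,-t^2,t):0\le t\le1\}$. The origin is the only point of $K$ in $\tilde C$, and the velocity there is tangent to $K$. So $B_K$ satisfies (2). However, the solution $(t^3/6,t^2/2,t)$ leaves $K$ immediately.

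Here $K$ imitates a solution using points from which nothing can flow. All our lower bounds rest on imitations of this kind.

**Lemma 1.** *Let $1\le k\le\infty$, let $K\subset K'\subset C$ be closed, and let $x_0\in K$. Suppose that:*

1. *$K'$ is forward pre-invariant and $K$ is not;*
2. *near each $x\ne x_0$, the set $K$ coincides with a closed forward pre-invariant subset of $C$;*
3. *$K$ and $K'$ agree to order $k$ at $x_0$.*

*Then no test of order $k$ is exact.*

*Proof.* Suppose that such a test is exact. Near each $x\ne x_0$, the function $B_K$ equals a function satisfying $(\star)$, so it passes at $x$. Near $(x_0,0)$, both $\operatorname{epi}B_K$ and $E_{B_K}$ equal $K\times[0,\infty)$, and likewise for $K'$. Thus $B_K$ and $B_{K'}$ agree to order $k$ at $x_0$, and $B_K$ passes there too. But $B_K$ violates $(\star)$. ∎

## 5. Main Results

### 5.1 When $F$ Is a Smooth Vector Field and $C$ Is Generic

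Let $F=\{f\}$, where $f$ is a $C^\infty$ vector field with local flow $\Phi_t$.

**Assumption 1.** Wherever $f\ne0$, the functions $h,L_fh,\dots,L_f^nh$ do not all vanish.

In flow-box coordinates, the excluded $n$-jets form a submanifold of codimension $n+1$. Thom's transversality theorem [11] says that the jet extension of a generic function is transverse to a given submanifold. It therefore misses this one, and Assumption 1 holds for generic $h$.

For $x\in C$ with $f(x)\ne0$, let $\nu(x)\le n$ be the least $j\ge0$ with $L_f^jh(x)\ne0$. Then $x\in\tilde C$ if and only if this derivative is positive. The zeros of $f$ in $C$ also belong to $\tilde C$. So $\tilde C$ is found by differentiation alone.

Let $P_x(t):=\sum_{j=0}^{n-1}\frac{t^j}{j!}(L_f^j\,\mathrm{id})(x)$. Our test requires, at each $x\in\tilde C$, sequences $t_i\downarrow0$ and $x_i\in C$ such that
$$|x_i-P_x(t_i)|=o(t_i^{n-1}),\qquad B(x_i)\le B(x)+o(t_i). \tag{3}$$

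**Theorem 1.** *Let $f$ be a $C^\infty$ vector field on $\mathbb R^n$, $n\ge2$, and let $C=\{h\ge0\}$ with $h\in C^\infty(\mathbb R^n)$.*

1. *Under Assumption 1, condition (3) is an exact test of order $n-1$.*
2. *Under Assumption 1, if $n=2$, then (2) is exact.*
3. *If $n\ge3$ and $f\not\equiv0$, there is a nonempty open set of functions $h$ for which no test of order $n-2$ is exact. In particular, (2) is not exact for these $h$.*

*Proof. Item 1.* Condition (3) says that $E_B$ contains points
$$\big(P_x(t_i)+o(t_i^{n-1}),\ B(x)+o(t_i)\big).$$
These lie at distance $O(t_i)$ from $(x,B(x))$, and errors $O(t_i^n)$ preserve their form. So the test has order $n-1$. It is necessary because we may take $x_i=\Phi_{t_i}x$.

Assume (3). At points where $h>0$, the vector $(f(x),0)$ is tangent to $\operatorname{epi}B$. By Lemma 6 in the Appendix, $B$ is nonincreasing along solutions in $\{h>0\}$.

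Call $x$ *good* if $B(\Phi_tx)\le B(x)$ for all small $t\ge0$. Points with $h>0$ are good. Suppose that a solution on $[0,T]$ starts at a good point and has $h>0$ on $(0,T)$. Then $B$ is nonincreasing along it, with lower semicontinuity covering the endpoint $T$. By Assumption 1, the zeros of $h$ along a nonconstant solution are isolated. It therefore suffices to show that every $x\in\tilde C$ with $h(x)=0$ and $f(x)\ne0$ is good.

For such an $x$, write $\nu=\nu(x)$. There are $\kappa>0$ and $T\in(0,1]$ with
$$L_fh(\Phi_tx)\ge\kappa t^{\nu-1}\ge\kappa t^{n-1}\qquad(0<t\le T).$$
By (3) and Gronwall's inequality,
$$|\Phi_{t-t_i}x_i-\Phi_tx|=o(t_i^{n-1})\qquad\text{uniformly for }t\in[t_i,T].$$
So, for large $i$, we have $L_fh>0$ along this orbit of $x_i$, and the orbit lies in $\{h>0\}$ after its initial time. If the $x_i$ are good, it follows that
$$B(\Phi_tx)\le\liminf_iB(\Phi_{t-t_i}x_i)\le\liminf_iB(x_i)\le B(x)\qquad(0<t\le T).$$
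When $\nu=1$, we have $h(x_i)\ge\kappa t_i-o(t_i)>0$, so the $x_i$ are good. When $\nu\ge2$, we have $x_i\in\tilde C$ and $\nu(x_i)\le1$, so they are good by the cases already settled.

*Item 2.* If $(\star)$ holds, then $(f(x),0)$ is tangent to $E_B$ at $(x,B(x))$ for each $x\in\tilde C$. This gives (2).

Conversely, (2) allows us to apply Lemma 6 in $\{h>0\}$. It again suffices to show that each $x\in\tilde C$ with $h(x)=0$ and $f(x)\ne0$ is good. We treat $\nu=1$ first and $\nu=2$ afterwards. Put $\beta=L_f^{\nu-1}h$, so that $\beta(x)=0$ and $L_f\beta>0$ near $x$.

If $x$ is not good, there are an arbitrarily small $t>0$ and a $\delta>0$ with $B(\Phi_tx)>B(x)+\delta$. Let $y\in C$ be close to $x$, with $\beta(y)>0$. Then $y\in\tilde C$ and $\nu(y)<\nu$, so $y$ is good. Its orbit has $h>0$ on $(0,t]$. By lower semicontinuity,
$$B(y)\ge B(\Phi_ty)>B(x)+\delta.$$
Hence $E_B\subset\{\beta\le0\}\times\mathbb R$ near $(x,B(x))$, and $(\nabla\beta(x),0)$ is a proximal normal there. Since $f(x)\in T_C(x)$, condition (2) gives $L_f\beta(x)\le0$, a contradiction.

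*Item 3.* Choose a flow box with coordinates $(u,c_0,\dots,c_{n-2})$ in which $f=\partial_u$ and which contains the segment $[0,2\delta]\times\{0\}$. Let $h_0$ be a smooth function equal, near this segment, to
$$u^n(\delta-u)+\sum_{j=0}^{n-2}c_ju^j.$$
Put $\Psi=(h,L_fh,\dots,L_f^{n-1}h)$. For $h=h_0$, the origin is a nondegenerate zero of $\Psi$ at which $L_f^nh>0$. Its orbit reaches $\{h<0\}$ inside the box.

These facts persist for all $h$ that are $C^n$-close to $h_0$ near the segment, with the origin replaced by a nearby point $x_0$. The points reachable from $x_0$ in $C$ then form a nontrivial compact embedded arc $\Gamma$.

Write $z_j(t)=L_f^jh(\Phi_tx_0)=O(t^{n-j})$. For a small $T>0$, define
$$e(t):=\Psi^{-1}\big(0,-t^{n-1},z_2(t),\dots,z_{n-1}(t)\big),\qquad K:=e([0,T]),\qquad K':=K\cup\Gamma.$$
For $t>0$, we have $h=0$ and $L_fh<0$ at $e(t)$, so only trivial solutions start there. The solution from $x_0$ enters $\{h>0\}$, so it leaves $K$. This gives the first two hypotheses of Lemma 1. The third holds with $k=n-2$, because $|e(t)-\Phi_tx_0|=O(t^{n-1})$ and $|\Phi_tx_0-x_0|$ is comparable to $t$. ∎

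### 5.2 When $F$ Is a Linear Control System

Write $\xi=(t,y,v)\in\mathbb R\times\mathbb C^3\times\mathbb C^3\cong\mathbb R^{13}$. Let $\mathcal P$ be the space of real polynomials in $\xi$ of degree at most $N$. On $\mathbb R^n=\mathbb R^{13}\times\mathcal P$, with $x=(\xi,c)$, let $F$ describe the system
$$\dot t=1,\qquad\dot y=v,\qquad|\dot v|\le1,\qquad\dot c=0. \tag{4}$$
Thus $F(x)=Ax+U$, with $A^2=0$ and $U$ compact and convex. Define $h_0(\xi,c):=c(\xi)$. The set $\{h_0\ge0\}$ is diffeomorphic to a half-space.

**Theorem 2.** *There are an integer $N$, a compact set $X\subset\mathbb R^n$, and $\delta>0$ with the following property. For every $h\in C^\infty(\mathbb R^n)$ with $\|h-h_0\|_{C^{N+1}(X)}<\delta$, system (4) on $C=\{h\ge0\}$ has no exact test of any order, including $\infty$.*

The proof uses a parameter $p=(a,\lambda,b)\in\Pi:=[0,1]\times[1,2]\times[-1,1]$ and the functions
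$$G(a,t):=|e^{2\pi i/t}-1|^2+|e^{2\pi ia/t}-1|^2,\qquad\gamma_q(a):=\frac{4\pi^2q^4\|qa\|^2}{1+a^2}.$$
We find values $c(p)$ for which staying in $C$ roughly requires $G(a,t)\ge(\lambda+bt)t^4$. This places a gate near each time $1/q$, which is open roughly when $\gamma_q(a)\ge\lambda$. We then choose $p$ so that all gates near $t=0$ are open, while extremely small changes of $p$ close some of them.

#### The constraint

We parametrize solutions by the coordinate $t$. For $t>0$, define
$$Y=(\psi,w_1,w_2):=t^{-15}y,\qquad s:=\operatorname{Im}\psi,\qquad\theta:=4\pi s/t,$$
$$\rho:=(|\psi|^2-1)^2,\qquad W:=|w_1-1|^2+|w_2-1|^2,$$
$$V:=\big(e^{it^{-5}/5}\psi,\ e^{-i\theta}w_1,\ e^{-ia\theta}w_2\big).$$
Along (4),
$$|\dot V|^2=|\dot\psi-it^{-6}\psi|^2+|\dot w_1-i\dot\theta w_1|^2+|\dot w_2-ia\dot\theta w_2|^2,$$
which is a polynomial in $1/t$, $a$, and the real coordinates of $(y,v)$. Set
$$g:=\frac W{1+W}+\frac{(2s-1)^2}{(2s-1)^2+t^8},\qquad R:=\frac{t^8(\rho+W)}{s^2+t^{16}},$$
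$$m_p:=g-t^6|\dot V|^2-12\rho-R-(\lambda+bt)t^4. \tag{5}$$

Informally, $m_p\ge0$ makes $\psi$ rotate rapidly. The term $R$ forces $(w_1,w_2)\approx(1,1)$ whenever $s=0$. When $s$ next reaches $1/2$, we have $W\approx G(a,t)$, and the second term of $g$ vanishes.

Choose $M$ so large that
$$D:=t^M(1+W)\big((2s-1)^2+t^8\big)(s^2+t^{16})\qquad\text{and}\qquad Z_p:=Dm_p$$
are polynomials in $\xi$. Note that $D\ge t^{M+24}$ for $t>0$, and that $D$ does not depend on $p$. Fix $N\ge2(M+24)+7$ such that $Z_p\in\mathcal P$ for all $p$.

Let $J_h(c)\in\mathcal P$ be the Taylor polynomial of degree $N$ of $h(\cdot,c)$ at $\xi=0$. Then $J_{h_0}$ is the identity. Take a closed ball in $\mathcal P$ containing the $1$-neighborhood of $\{Z_p:p\in\Pi\}$. Let $X$ be a compact neighborhood of the product of $\{0\}$ with this ball. Choose $\delta$ so that $J_h-\mathrm{id}$ and its derivative have norm at most $1/2$ on the ball. The contraction principle and the implicit function theorem give a smooth map $p\mapsto c(p)$ with $J_h(c(p))=Z_p$.

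From now on, $h$ is fixed. Constants may depend on $h$, but not on $p$ or on the solution considered. For $t>0$, write
$$h(\xi,c(p))=D(\xi)H_p(\xi),\qquad H_p=m_p+r_p.$$
The function $Dr_p=h(\cdot,c(p))-Z_p$ is smooth, and its $N$-jet at $\xi=0$ vanishes for every $p$. On
$$\Delta:=\{\xi:0<t\le t_0,\ |y|\le t,\ |v|\le t\},$$
it follows that $r_p$ and its first derivatives are $O(t^{N+1-2(M+24)})$. For a small enough $t_0<1/6$, we therefore have
$$|r_p|,\ |\nabla_pr_p|,\ |\nabla_\xi r_p|\le t^6\qquad\text{on }\Delta\times\Pi. \tag{6}$$
In particular, if $d=(0,d_1,d_2)$ and $p,p+d\in\Pi$, then
$$H_{p+d}-H_p\ge-t^4\big(d_1+d_2t+|d|t^2\big)\qquad\text{on }\Delta. \tag{7}$$

A solution to (4) whose $\xi$-component starts in $\Delta\cup\{0\}$ keeps it there until $t=t_0$. An *arc* is a curve $(t,y(t),\dot y(t))$ in $\Delta$ with $\dot y$ Lipschitz of constant $1$. It is *$p$-feasible* if $H_p\ge0$ along it. For large integers $q$, put
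$$I_q:=\Big[\frac1{q+1/2},\frac1{q-1/2}\Big],\qquad S_q:=\{p\in\Pi:\text{there is a $p$-feasible arc on }I_q\}.$$

Let $\mathcal O:=\{(e^{i\alpha},1,1):\alpha\in\mathbb R\}$. We use four elementary facts, valid for small $t$.

- **(F1)** A $C^{1,1}$ function $V(t)$ determines $\psi$, $\theta$, $w_1,w_2$, and $y$ in turn. If $V=O(1)$, $\dot V=O(t^{-3})$, and $\ddot V=O(t^{-11})$, then $\dot\psi=O(t^{-6})$, $\dot Y=O(t^{-7})$, and $\ddot Y=O(t^{-14})$. Hence $|y|+|\dot y|=O(t^8)$ and $\ddot y=O(t)$, so $V$ defines an arc.
- **(F2)** If $|2s-1|>t^4$, then $g\ge1/2$. Otherwise $|\theta-2\pi/t|\le2\pi t^3$, and so $\sqrt W=\sqrt{G(a,t)}+O(|V|_{\mathcal O}+t^3)$.
- **(F3)** If $\|1/t\|\ge1/4$, then $G\ge2$. If in addition $|V|_{\mathcal O}$ is small, (F2) gives $g\ge1/2$.
- **(F4)** If $V\in\mathcal O$, then $\rho=0$ and $W\le2\theta^2$, so $R=O(t^6)$.

#### The gates

**Lemma 2.** *For large $q$, every $p$-feasible arc on $I_q$ has the following properties.*

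1. *$t^6|\dot V|^2\le2$, and $\arg\psi$ increases at rate $(1+o(1))q^6$.*
2. *The function $s$ takes the values $0$ and $1/2$ in each subinterval of length $7q^{-6}$.*
3. *$|V|_{\mathcal O}=O(q^{-4})$ at the zeros of $s$, and $|V|_{\mathcal O}=O(q^{-3})$ throughout.*

*Proof.* Since $g\le2$, equations (5) and (6) give $t^6|\dot V|^2+12\rho+R\le2$. Thus $\rho\le1/6$, so $|\psi|>3/4$. Also $\dot\psi=it^{-6}\psi+O(t^{-3})$. This proves item 1, and item 2 follows because $7>2\pi$.

At a zero of $s$, we have $\theta=0$ and $\rho+W\le2t^8$. This is the first bound in item 3. Integrating $|\dot V|=O(q^3)$ over a time at most $7q^{-6}$ gives the second. ∎

**Lemma 3.** *For large $q$, the set $S_q$ is closed. Moreover, with interiors taken relative to $\Pi$:*

1. *Given $\eta\in(0,1)$, the following holds for all sufficiently large $q$ and all $p\in\Pi$. If $\gamma_q(a)\ge\lambda+\eta$, then $p\in S_q$. If $\gamma_q(a)\le\lambda-\eta$, then $p\notin S_q$.*
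2. *Let $d$ be a positive multiple of $(0,0,-1)$, of $(0,\frac1{2q},-1)$, or of $(0,-1,\kappa)$ with $|\kappa|\le1$. If $p\in S_q$ and $p+d\in\Pi$, then $p+d\in\operatorname{int}S_q$.*

*Proof.* Closedness follows from the Arzelà–Ascoli theorem.

For item 1, let $\mu:=\min\{3,\ q^4\min_{I_q}G(a,\cdot)\}$. By Lemma 7 in the Appendix, $\mu=\min\{3,\gamma_q(a)\}+o(1)$. Along the arc $V\equiv(1,1,1)$, facts (F2) and (F4) give
$$H_p\ge(\mu-\lambda-o(1))q^{-4}.$$
This proves the first implication.

Conversely, take a $p$-feasible arc on $I_q$. By Lemma 2, there is a time with $s=1/2$ within $7q^{-6}$ of a minimizer of $G(a,\cdot)$. At that time, feasibility gives $W\ge g\ge(\lambda-o(1))q^{-4}$. The function $\sqrt{G(a,\cdot)}$ has Lipschitz constant $O(q^2)$ on $I_q$. Hence (F2) and Lemma 2 give
$$\sqrt W=\min_{I_q}\sqrt{G(a,\cdot)}+O(q^{-3}).$$
Thus $\mu\ge\lambda-o(1)$, which proves the second implication.

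For item 2, the right side of (7) is positive on $I_q$ for each listed direction. For the second direction, use $1/(2q)\le2t/3$ and $t<1/6$. So a $p$-feasible arc has $H_{p+d}>0$ on $I_q$, and it remains feasible for all parameters near $p+d$. ∎

The next lemma shows that different gates can be passed independently. It must hold even for arcs that have no margin to spare.

**Lemma 4.** *For large $q$ and every $p\in S_q$, there is a $p$-feasible arc on $I_q$ with $V=(1,1,1)$ and $\dot V=0$ at both endpoints.*

*Proof.* Put $\varepsilon=1/q$ and take any $p$-feasible arc on $I_q$. Choose a zero $t_1$ of $s$ within $7\varepsilon^6$ of $1/(q-1/3)$, and let $t_2=t_1+\varepsilon^7$. By Lemma 2, at $t_2$ we have
$$|V|_{\mathcal O}=O(\varepsilon^4),\qquad\arg\psi=(1+o(1))\varepsilon\pmod\pi. \tag{8}$$
We keep the arc up to $t_2$ and continue it by prescribing $V$ in three stages. In every stage the bounds in (F1) hold, $\arg\psi$ increases at rate $(1+o(1))\varepsilon^{-6}$, and (F3) gives $g\ge1/2$.

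*Stage 1: stopping.* For $t=t_2+\tau\varepsilon^8$ with $0\le\tau\le1$, set $\dot V(t)=(1-\tau)\dot V(t_2)$. Then (8) continues to hold, so $|s|=(1+o(1))\varepsilon$ and $R=O(\varepsilon^6)$. Put
$$Q:=H_p+t^6|\dot V|^2=g-12\rho-R-(\lambda+bt)t^4+r_p.$$
We have $Q\ge1/2-o(1)$. By (F1), both $\dot g$ and $\dot\rho$ are $O(\varepsilon^{-7})$, and $\dot R=O(\varepsilon^{-1})$. Together with (6), this gives $\dot Q=O(\varepsilon^{-7})$.

Let $\kappa:=t_2^6|\dot V(t_2)|^2\le2$. Then
$$t^6|\dot V|^2=\kappa(1-\tau)^2(t/t_2)^6\le\kappa-\kappa\tau+O(\varepsilon^7\tau).$$
If $\kappa\le1/4$, then $H_p\ge1/4-o(1)>0$. If $\kappa>1/4$, then
$$H_p(t)\ge H_p(t_2)+\tau/4-O(\varepsilon\tau)\ge0.$$

*Stage 2: returning to $\mathcal O$.* During the next $\varepsilon^6/10$ units of time, move $V$ along a segment to the nearest point of $\mathcal O$, with zero velocity at both ends. This can be done with $\dot V=O(\varepsilon^{-2})$ and $\ddot V=O(\varepsilon^{-8})$. The argument of $\psi$ advances by $1/10+o(1)$, so $|s|\ge\varepsilon/2$ throughout. Hence $R$, $\rho$, and $t^6|\dot V|^2$ are all $o(1)$, and $H_p\ge1/2-o(1)$.

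*Stage 3: adjusting the phase.* The time remaining in $I_q$ is $(1/6+o(1))\varepsilon^2$. Move $V$ along $\mathcal O$ to $(1,1,1)$, with zero velocity at both ends, $\dot V=O(\varepsilon^{-2})$, and $\ddot V=O(\varepsilon^{-4})$. By (F4), again $H_p\ge1/2-o(1)$.

For the left endpoint, perform the same stages backward in time, starting from a zero of $s$ near $1/(q+1/3)$. The estimates are unchanged. ∎

Fix $q_0\ge2/t_0$ such that Lemmas 2–4 hold for all $q\ge q_0$, with $\eta=1/2$ in Lemma 3. In particular,
$$q\ge q_0\ \text{ and }\ \gamma_q(a)\ge3\quad\Longrightarrow\quad p\in S_q. \tag{9}$$

#### The choice of parameter

**Lemma 5.** *There exist $p\in\bigcap_{q\ge q_0}S_q$, integers $q_0\le q_1<q_2<\cdots$, and points $\hat p_k\in\Pi\setminus S_{q_k}$ with the following property. For $\sigma_k:=1/(4q_k)$ and $\Delta_k:=\Delta\cap\{\sigma_{k+1}\le t\le\sigma_k\}$, we have, for all $k\ge1$,*
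$$|p-\hat p_k|<e^{-1/\sigma_{k+1}},\qquad H_{\hat p_k}>H_p\ \text{ on }\Delta_k. \tag{10}$$

The precision demanded at gate $q_k$ is set by the *next* gate $q_{k+1}$. We achieve it by making the boundaries of two consecutive gates cross.

*Proof.* We use the admissible numbers and their resonance sets, defined before Lemma 8 in the Appendix.

Given an admissible $a$ and $\lambda_*\in(1,2)$, that lemma supplies admissible numbers $a'\to a$, each with one additional resonance $q'\to\infty$, such that $\gamma_{q'}(a')\to\lambda_*$. For large $q'$, define
$$\Lambda(b):=\max\{\lambda:(a',\lambda,b)\in S_{q'}\},\qquad\pi(b):=(a',\Lambda(b),b).$$
By Lemma 3(1), $\Lambda$ is well defined and tends uniformly to $\lambda_*$. So $\pi(b)\in\partial S_{q'}$ for large $q'$. By Lemma 3(2), $\Lambda(b')\ge\Lambda(b)-|b'-b|$ for nearby $b,b'$. Hence $\pi$ is continuous.

We construct integers $q_k$, points $p_k=(a_k,\lambda_k,b_k)$, and nested closed balls $U_k\subset(0,1)\times(1,2)\times(-1,1)$. The ball $U_k$ is centered at $p_k$ and has radius at most $1/k$. We require that:

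- $a_k$ is admissible with resonance set $\{q_1,\dots,q_k\}$, and $p_k\in\partial S_{q_k}$;
- $U_{k+1}\subset S_{q_k}$, and there is $\hat p_k\in\Pi\setminus S_{q_k}$ such that (10) holds for every $p\in U_{k+1}$.

To start, take $a=[0;1,1,\dots]$ and $\lambda_*=3/2$. Set $q_1=q'$ and $p_1=\pi(0)$ for a large $q'\ge q_0$.

Suppose that $q_k$, $p_k$, and $U_k$ are given. Choose $\eta>0$ with $p_k\pm(0,0,\eta)\in\operatorname{int}U_k$. Since $p_k\in\partial S_{q_k}$, Lemma 3(2) gives
$$p_k-(0,0,\eta)\in\operatorname{int}S_{q_k},\qquad p_k+(0,0,\eta)\notin S_{q_k}.$$
Apply the construction of $\pi$ to $a_k$ and $\lambda_*=\lambda_k$. For large $q'>q_k$, the curve $\pi(b)$, $|b-b_k|\le\eta$, lies in $\operatorname{int}U_k$, starts in $\operatorname{int}S_{q_k}$, and ends outside $S_{q_k}$. Fix such a $q'$ as $q_{k+1}$, and let $p^*=\pi(b^*)$ be the first point of the curve outside $\operatorname{int}S_{q_k}$.

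For a small $\eta'>0$, set
$$\hat p_k:=p^*+\eta'\Big(0,-\frac1{2q_k},1\Big).$$
Then $\hat p_k\notin S_{q_k}$, since otherwise Lemma 3(2) would put $p^*$ in $\operatorname{int}S_{q_k}$. On $\Delta_k$ we have $1/(2q_k)\ge2t$, so (7) gives
$$H_{\hat p_k}-H_{p^*}\ge\eta't^4(t-2t^2)>0.$$
Thus (10) holds at $p^*$ when $\eta'$ is small. Since $\Delta_k$ is compact, it holds in a neighborhood of $p^*$. Take $p_{k+1}=\pi(b)$ with $b<b^*$ close to $b^*$. This point lies in $\operatorname{int}S_{q_k}\cap\partial S_{q_{k+1}}$, and a small ball $U_{k+1}$ around it completes the step.

Let $p=\lim p_k$. It lies in every $U_k$, so it satisfies (10) and belongs to every $S_{q_k}$. For any other $q\ge q_0$, Lemma 8(1) and (9) give $p_k\in S_q$ for all $k$. As $S_q$ is closed, $p\in S_q$. ∎

*Proof of Theorem 2.* Take $p$, $q_k$, and $\hat p_k$ from Lemma 5, and let $x_0=(0,c(p))$. The arcs given by Lemma 4 for $q\ge q_0$ have matching values of $(y,v)$ at their common endpoints. They lie in $\Delta$, so their concatenation tends to $0$ as $t\downarrow0$. Hence a nontrivial solution starts from $x_0$.

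Let $\Gamma$ be the set of all points reachable from $x_0$ in $C$. It is closed by the Arzelà–Ascoli theorem, because elapsed time is a coordinate of the state.

Let $K_k$ be the set of points reachable in $C$ from the compact set $C\cap(\Delta_k\times\{c(\hat p_k)\})$. Solutions from this set start before $I_{q_k}$. They cannot cross that interval, since $\hat p_k\notin S_{q_k}$. Consequently,
$$K_k\subset\big(\Delta\cap\{\sigma_{k+1}\le t\le2/q_k\}\big)\times\{c(\hat p_k)\}.$$
Each $K_k$ is compact and forward pre-invariant, and these sets shrink to $x_0$. Define the closed sets
$$K:=\{x_0\}\cup\bigcup_{k\ge1}K_k,\qquad K':=K\cup\Gamma.$$

We check the hypotheses of Lemma 1. The set $K'$ is forward pre-invariant. Membership of a parameter in $S_q$ depends only on its image under $c$, so $c(\hat p_k)\ne c(p)$ for every $k$. Hence $\Gamma\cap K=\{x_0\}$, and $K$ is not forward pre-invariant. Near any point other than $x_0$, the set $K$ coincides with a finite union of the $K_k$.

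Finally, let $x=(\xi,c(p))\in\Gamma$ with $0<t\le\sigma_1$. Then $\xi\in\Delta_k$ for some $k$, and $H_{\hat p_k}(\xi)>H_p(\xi)\ge0$. So $(\xi,c(\hat p_k))\in K_k$. If $L$ is a Lipschitz constant of $c(\cdot)$, then
$$|x|_K\le Le^{-1/\sigma_{k+1}}\le Le^{-1/|x-x_0|}.$$
Thus $K$ and $K'$ agree to order $\infty$ at $x_0$, and Lemma 1 applies. ∎

### 5.3 When $F$ Is a Vector Field of Finite Smoothness

If $F$ need not be $C^\infty$, the oscillating function $G$ can be placed directly in the dynamics.

**Theorem 3.** *For each integer $\ell\ge1$, there are a $C^\ell$ vector field on $\mathbb R^{2\ell+15}$ and a nonempty open set of functions $h\in C^\infty(\mathbb R^{2\ell+15})$ for which the system on $C=\{h\ge0\}$ has no exact test of any order, including $\infty$.*

*Proof.* Put $M=2\ell+3$. The state is $(t,z,p,c)$, where $t,z\in\mathbb R$, $p\in\mathbb R^3$, and $c$ is a polynomial in $t$ of degree at most $M+6$. Define
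$$\chi_p(t):=t^M\big(G(a,t)-(\lambda+bt)t^4\big)\quad(t>0),\qquad\chi_p(t):=0\quad(t\le0).$$
The derivatives of $\chi$ of total order $j$ in $(t,p)$ are locally $O(t^{M-2j})$. So $\chi$ is $C^{\ell+1}$, and $f:=(1,\partial_t\chi_p(t),0,0)$ is $C^\ell$.

Let $h$ be $C^{M+7}$-close to $z+c(t)$ on a compact neighborhood of $\{(0,0)\}\times\Pi\times\{0\}$. As in Section 5.2, there is a smooth $c(p)$ with $h(t,0,p,c(p))=O(t^{M+7})$. Since $\partial_zh>0$, the constraint $h(t,z,p,c(p))\ge0$ reads $z\ge\zeta(t,p)$ near $t=z=0$. Here $\zeta$ is smooth, and both $\zeta$ and $\nabla_p\zeta$ are $O(t^{M+7})$.

For $t\in\Delta:=(0,t_0]$, with $t_0$ small, the point $x_p(t):=(t,\chi_p(t),p,c(p))$ therefore lies in $C$ if and only if
$$H_p(t):=G(a,t)-(\lambda+bt)t^4-t^{-M}\zeta(t,p)\ge0.$$
This function satisfies (7). Put $S_q:=\{p\in\Pi:H_p\ge0\text{ on }I_q\}$. These sets are closed, and the two items of Lemma 3 follow from Lemma 7 and (7). The proof of Lemma 5 used only these properties, the continuity of $H$, and Lemma 8. It therefore applies unchanged.

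With $p$ and $\hat p_k$ as in that lemma, $x_p$ is a nontrivial solution from $x_0:=x_p(0)$ for small $t$. Let $\Gamma$ be the set reachable from $x_0$ in $C$, and let $K_k$ be the set reachable from $x_{\hat p_k}(\sigma_{k+1})$. By (10), $K_k$ contains $x_{\hat p_k}([\sigma_{k+1},\sigma_k])$. It is a compact arc ending before $t=2/q_k$, and it is disjoint from $\Gamma$. Since $|x_p(t)-x_{\hat p_k}(t)|=O(|p-\hat p_k|)$, the sets $K=\{x_0\}\cup\bigcup_kK_k$ and $K'=K\cup\Gamma$ satisfy Lemma 1 with order $\infty$. ∎

**Remark 1.** The lower bounds survive if a test may also use the limiting normal cones, and hence the Clarke tangent cones, of $\operatorname{epi}B$ and $E_B$ at $(x,B(x))$.

Indeed, each construction provides points $e_j\in C\setminus(K'\cup\tilde C)$ tending to $x_0$. In Theorem 1, take points off $K'$ with $h=0$ and $L_fh<0$. In Theorems 2 and 3, change the last coordinate of $\hat p_j$ slightly, to obtain a parameter not yet used, and take a point of maximal $t$ in the resulting set $K_j$. Add the $e_j$ to both $K$ and $K'$. They are isolated points, so the limiting normal cones at $(x_0,0)$ all become $\mathbb R^n\times(-\infty,0]$. The proof of Lemma 1 is unaffected.

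## 6. Conclusion

For $C^\infty$ vector fields, general position of the constraint replaces (M1) and (M2), and the optimal order of an exact test is $n-1$. For set-valued dynamics, even linear ones, no such theorem is possible in all dimensions. Any assumption that guarantees an exact test, in the sense of Definition 2, must exclude a whole open set of smooth constraints for system (4).

The dimension in Theorem 2 is large and has not been optimized. Its proof also uses the conserved coordinates of (4). We leave open the least dimension in which this failure occurs for smooth control systems, and whether it can persist when $F$ is perturbed together with $C$.

## Appendix A. Supporting Results

The first lemma is classical; see [2, Chapter 4, Theorem 6.3] and [1, Corollary 1].

**Lemma 6.** *Let $f$ be locally Lipschitz, $B$ lower semicontinuous, and $O\subset\mathbb R^n$ open. If $\langle\zeta,f(x)\rangle\le0$ for all $x\in O$ and $\zeta\in\partial_PB(x)$, then $B$ is nonincreasing along every solution to $\dot x=f(x)$ contained in $O$.*

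**Lemma 7.** *Let $\mu_q(a):=q^4\min_{I_q}G(a,\cdot)$. Then $\min\{3,\mu_q(a)\}-\min\{3,\gamma_q(a)\}\to0$ as $q\to\infty$, uniformly for $a\in[0,1]$.*

*Proof.* Write $1/t=q+u$ with $|u|\le1/2$, and let $\delta$ be $qa$ minus a nearest integer. Then
$$G=4\sin^2(\pi u)+4\sin^2\big(\pi(\delta+au)\big)\le4\pi^2\big(u^2+(\delta+au)^2\big).$$
The right side has minimum $q^{-4}\gamma_q(a)$, attained at $u=-a\delta/(1+a^2)\in[-1/2,1/2]$. So $\mu_q\le\gamma_q$.

If $\mu_q\le3$, a minimizer of $G$ has $u=O(q^{-2})$. Then $|\delta+au|\le1/2+o(1)$, and hence $\delta+au=O(q^{-2})$. The displayed inequality is there an equality up to a factor $1+o(1)$. So $\mu_q\ge(1-o(1))\gamma_q$. ∎

Let $a=[0;A_1,A_2,\dots]$ be irrational, with convergents $P_j/Q_j$. We use two standard facts [12]. A reduced fraction $P/Q$ with $|a-P/Q|<1/(2Q^2)$ is a convergent, and
$$\frac1{(A_{j+1}+2)Q_j}<|Q_ja-P_j|<\frac1{A_{j+1}Q_j}. \tag{11}$$
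The *resonance set* of $a$ is $\mathcal R:=\{Q_j:A_{j+1}>1\}$. We call $a$ *admissible* if $\mathcal R$ is finite and $\gamma_q(a)\in(1,2)$ for all $q\in\mathcal R$.

**Lemma 8.** *Let $a$ be admissible with resonance set $\mathcal R$.*

1. *If $q\ge2$ and $q\notin\mathcal R$, then $\gamma_q(a)\ge3$.*
2. *For each $\lambda_*\in(1,2)$ and all large $j$, there is an admissible $a^{(j)}$ with resonance set $\mathcal R\cup\{Q_j\}$, such that $a^{(j)}\to a$ and $\gamma_{Q_j}(a^{(j)})\to\lambda_*$.*

*Proof.* For item 1, if $\|qa\|\ge1/(3q)$, then $\gamma_q(a)\ge2\pi^2q^2/9\ge3$. Otherwise the nearest fraction with denominator $q$ reduces to a convergent $P_j/Q_j$, and (11) forces $A_{j+1}>1$. Thus $Q_j\in\mathcal R$ and $q=lQ_j$ with $l\ge2$. Since $\|qa\|=l\|Q_ja\|$, we get $\gamma_q(a)=l^6\gamma_{Q_j}(a)>64$.

For item 2, put $\beta=2\pi/\sqrt{\lambda_*(1+a^2)}$. For large $j$, obtain $a^{(j)}$ by replacing $A_{j+1}=1$ with $\lceil\beta Q_j\rceil$. The convergents up to index $j$ are unchanged, so $a^{(j)}\to a$ and the resonance set becomes $\mathcal R\cup\{Q_j\}$. By (11), $Q_j^2\|Q_ja^{(j)}\|\to1/\beta$, so $\gamma_{Q_j}(a^{(j)})\to\lambda_*$. For $q\in\mathcal R$, continuity keeps $\gamma_q(a^{(j)})$ in $(1,2)$. ∎

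## References

[1] M. Maghenem, A. Melis, and R. G. Sanfelice. Necessary and sufficient conditions for the nonincrease of scalar functions along solutions to constrained differential inclusions. arXiv:2201.13110, 2022.

[2] F. H. Clarke, Y. S. Ledyaev, R. J. Stern, and P. R. Wolenski. *Nonsmooth Analysis and Control Theory*. Springer, 1998.

[3] O. Reynaud, M. Maghenem, A. Saoud, S. Belamfedel Alaoui, and A. Hably. Nagumo-type characterization of forward invariance for constrained systems. Preprint, 2025.

[4] J. Liu, N. Zhan, and H. Zhao. Computing semi-algebraic invariants for polynomial dynamical systems. In *Proceedings of EMSOFT*, 2011.

[5] A. Platzer and Y. K. Tan. Differential equation invariance axiomatization. *Journal of the ACM*, 67(1), 2020.

[6] S. M. Vishik. Vector fields near the boundary of a manifold. *Vestnik Moskov. Univ. Ser. I Mat. Mekh.*, 27(1):21–28, 1972.

[7] G. Katz. Traversally generic & versal vector flows: semi-algebraic models of tangency to the boundary. arXiv:1407.1345, 2014.

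[8] A. A. Davydov. Singularities of fields of limiting directions of two-dimensional control systems. *Mathematics of the USSR-Sbornik*, 64(2):471–493, 1989.

[9] J. Denef and L. Lipshitz. Decision problems for differential equations. *Journal of Symbolic Logic*, 54(3):941–950, 1989.

[10] A. Khintchine. Über eine Klasse linearer diophantischer Approximationen. *Rendiconti del Circolo Matematico di Palermo*, 50:170–195, 1926.

[11] M. Golubitsky and V. Guillemin. *Stable Mappings and Their Singularities*. Springer, 1973.

[12] A. Ya. Khinchin. *Continued Fractions*. University of Chicago Press, 1964.
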